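\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\En}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Subgeometric Ergodicity \& Scanning Strategies for Multi-Component Gibbs Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many Gibbs samplers converge more slowly than geometrically. We ask whether their total variation convergence rate depends on the {\it scanning strategy}. For any number of components and any target density, we prove that a logarithmic, polynomial, stretched exponential, or geometric rate under one strategy holds under all of them, up to a constant rescaling of time. No update schedule that ignores the state of the chain can do better. For a general, possibly irregular, subgeometric rate $r$, changing the strategy slows time by at most a factor of order $\log\log r(n)$. This factor is absent with two components and is sharp with three or more. We also give a scan-free condition that is necessary and sufficient for each regular rate, and use it to find the exact polynomial rate in a hierarchical model with Cauchy errors.
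\end{abstract}

\section{Introduction}

Markov chain Monte Carlo (MCMC) estimates features of an intractable distribution $\pi$ by simulating a Markov chain that converges to it. When the variables are divided into $d\ge2$ components, the {\it Gibbs sampler} (GS) builds this chain by redrawing one component at a time from its conditional distribution. The user must supply a {\it scanning strategy}, the rule that selects the components to be redrawn.

Let $P$ be the resulting Markov kernel and write $\|P^n(x,\cdot)-\pi\|=\sup_A|P^n(x,A)-\pi(A)|$. Given a function $r$ increasing to infinity, we call the chain {\it $r$-ergodic} if there are $c>0$ and a finite function $M$ such that, for $\pi$-almost every $x$,
\begin{equation}\label{eq:rerg}
\|P^n(x,\cdot)-\pi\|\le \frac{M(x)}{r(cn)}\qquad\text{for all } n\ge0 .
\end{equation}
Exponential $r$ gives geometric ergodicity, and $r(t)\asymp t^a$ gives polynomial ergodicity of order $a$. The rate matters for inference. For instance, if a stationary chain is polynomially ergodic of order $a>1+2/\delta$, the averages of any $g$ with $E_\pi|g|^{2+\delta}<\infty$ obey a Central Limit Theorem (combine Proposition \ref{prop:equiv} below with Ibragimov's theorem for mixing sequences; see \citealp{jones}).

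Previous comparisons of scanning strategies have concentrated on geometric rates. Building on \citet{jjn}, \citet[Theorem 4]{jb} showed that, for $d=2$ and under regularity conditions, the composition, random sequence scan, and random scan samplers are geometrically ergodic together or not at all. \citet{qj} found the exact relation between the $L^2$ rates of the composition and random scan samplers for $d=2$. For general $d$, \citet{clm} proved that an $L^2$ spectral gap for one deterministic or random scan gives a gap for all. They asked whether geometric ergodicity of a deterministic scan is enough (their Open Problem 1.3). Their theorem has been sharpened quantitatively by \citet{gm}, and extended to blocked and collapsed samplers by \citet{mh} and to other component-wise updates by \citet{kjq}.

When there is no spectral gap, these results do not say how the scans compare. A standard tool in that case is the weak Poincar\'e inequality \citep{rw,alpw}, which \citet{grw} apply to two-component samplers. Such an inequality implies an $L^2$ convergence rate, and there are converses for reversible chains. For nonreversible chains the converse can fail even under geometric ergodicity \citep[Proposition 67]{alpw2}. Deterministic scans are in general nonreversible, and this is the main obstacle to comparing them.

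We compare scans over the whole subgeometric scale and for every $d$. First, we show that every regular rate is shared by all scanning strategies, and we find the exact order of the worst possible loss for the remaining rates. The geometric end of the scale answers the question of \citet{clm} affirmatively. Second, we characterize each regular rate by an inequality that does not mention the scan.

Section \ref{sec:bg} describes the samplers and rates. Section \ref{sec:scan} compares scanning strategies and Section \ref{sec:cond} gives the scan-free condition. Section \ref{sec:ex} contains two examples, the second of which shows that our comparison is sharp. Proofs are in the appendix.

\section{Background}\label{sec:bg}

\subsection{The Gibbs Sampler}

Our only assumption on $\pi$ is that it has a density with respect to a product $\mu=\mu_1\times\cdots\times\mu_d$ of $\sigma$-finite measures on standard Borel spaces. Let $P_i$ be the kernel that redraws component $i$ from its full conditional density. Where the normalizing integral is zero or infinite, any fixed $\mu_i$-density may be used. On $L^2(\pi)$, $P_i$ is the orthogonal projection onto the functions that do not depend on $x_i$.

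A {\it word} is a finite sequence $w=(i_1,\ldots,i_\ell)$ of indices. It has length $|w|=\ell$ and kernel $P_w=P_{i_1}\cdots P_{i_\ell}$. A {\it scanning strategy} is a probability distribution $\nu$ on words, with finite mean length, such that each index occurs in some word of positive probability. The corresponding GS has kernel
\[
P=\sum_w\nu(w)P_w .
\]
The composition sampler (CGS) uses one fixed permutation of the indices. The random sequence scan (RQGS) uses a random permutation, and the random scan (RSGS) a single random index. Palindromic scans and scans with repeated updates are also covered.

We shall also compare these samplers with procedures that need not be Markov. A {\it schedule} is any sequence of random words $W_1,W_2,\ldots$ with $E|W_n|\le bn$ for some constant $b$. Its kernel at time $n$ is $Q_n=\sum_w\Pr(W_n=w)P_w$, so the words are chosen without looking at the state. Every GS defines a schedule with $Q_n=P^n$. So does every infinite sequence of indices, periodic or not, and every dependent random sequence.

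\subsection{Rates of Convergence}

A {\it rate function} is a nondecreasing, unbounded $r:[0,\infty)\to[e,\infty)$ such that $\phi(t)/t$ is nonincreasing, where $\phi=\log r$. Up to normalization, this is the usual class of subgeometric rates \citep{nt} together with the geometric ones. The definition gives
\begin{equation}\label{eq:rate}
\phi(s)\ge \frac{s}{t}\phi(t)\quad(0<s\le t),\qquad r(s+t)\le r(s)r(t),\qquad \phi(t)\le\phi(1)t\quad(t\ge1).
\end{equation}
If $r$ is a rate function, so is $t\mapsto r(ct)$. Only large $t$ matters in \eqref{eq:rerg}, and formulas for particular rates are meant for large $t$.

We call $r$ {\it regular} if there is a constant $A$ such that
\begin{equation}\label{eq:reg}
\phi(2t)-\phi(t)\le A\,\{1+\phi(4t)-\phi(2t)\}\qquad\text{for all }t\ge1 .
\end{equation}
This holds whenever $r(2t)/r(t)$ is bounded or eventually nondecreasing. Thus, for $a>0$, $s\in\mathbb R$, and $0<\gamma\le1$, the following rates are all regular:
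\[
(\log t)^a,\qquad t^a(\log t)^s,\qquad e^{(\log t)^{1+a}},\qquad e^{t^\gamma},\qquad e^{t/(\log t)^a}.
\]

Let $\F$ be the set of measurable functions with values in $[0,1]$. Variances and covariances are taken under $\pi$. For a schedule, define
\[
\alpha(n)=\sup_{f,g\in\F}|\Cov(g,Q_nf)|\qquad\text{and}\qquad\beta(n)=\int\|Q_n(x,\cdot)-\pi\|\,\pi(dx),
\]
so that $\alpha\le\beta$. We say the schedule {\it attains} $r$ if $\beta(n)\le C/r(cn)$ for some $C,c>0$. For a GS, the various notions of rate agree.

\begin{proposition}\label{prop:equiv}
For any GS and rate function $r$, the following are equivalent.
\begin{enumerate}
\item[(a)] The GS is $r$-ergodic.
\item[(b)] A bound of the form \eqref{eq:rerg} holds for all $x$ in a set of positive $\pi$-measure.
\item[(c)] The GS attains $r$.
\item[(d)] $\alpha(n)\le C/r(cn)$ for some $C,c>0$.
\end{enumerate}
\end{proposition}

Statements of this type belong to the renewal theory of Harris chains \citep{nt}. We include a direct proof of the form we need.

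\section{Convergence Rates of the Gibbs Sampler}

\subsection{Rates Under Different Scanning Strategies}\label{sec:scan}

We consider three questions. (Q1) Does a rate established for one GS hold for all others? (Q2) Can a general schedule improve on the standard scans? (Q3) If something is lost in changing the scan, how much? For a rate function $r$, put
\[
r^\flat(t)=r\!\left(\frac{t}{1+\log\log r(t)}\right).
\]
This is again a rate function, because its inner argument is the product of the nondecreasing functions $t/\phi(t)$ and $\phi(t)/(1+\log\phi(t))$. The divisor $1+\log\log r(t)$ is always $O(\log t)$.

\begin{theorem}\label{thm:d}
If some schedule attains the rate function $r$, then every GS is $r^\flat$-ergodic. If $r$ is also regular, then every GS is $r$-ergodic.
\end{theorem}

The constant $c$ in \eqref{eq:rerg} does not affect a polynomial rate. Hence exponents transfer exactly.

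\begin{corollary}\label{cor:poly}
Let $a>0$ and $0<\gamma\le1$. If one GS is polynomially ergodic of order $a$, then so is every GS. If one GS converges at rate $\exp(-cn^\gamma)$ for some $c>0$, then so does every GS, with its own $c$.
\end{corollary}

With two components, regularity is not needed.

\begin{theorem}\label{thm:two}
If $d=2$ and some schedule attains the rate function $r$, then every GS is $r$-ergodic.
\end{theorem}

With three or more components, the loss in Theorem \ref{thm:d} does occur.

\begin{theorem}\label{thm:sharp}
For each $d\ge3$ there are a target on a countable space and a rate function $r$ with the following properties. The CGS is $r$-ergodic. The RSGS with equal selection probabilities is not $\rho$-ergodic for any rate function of the form $\rho(t)=r(t/\lambda(t))$ with $0<\lambda(t)=o(\log t)$. In particular, it is not $r$-ergodic.
\end{theorem}

Together with Proposition \ref{prop:equiv}, these three theorems give our main result.

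\begin{theorem}\label{thm:main}
Let $r$ be a rate function. Suppose that one GS satisfies \eqref{eq:rerg} on a set of positive $\pi$-measure or, more generally, that some schedule attains $r$. If $r$ is regular or $d=2$, then every GS is $r$-ergodic. In all cases every GS is $r^\flat$-ergodic, and for each $d\ge3$ the divisor $1+\log\log r(t)$ cannot in general be replaced by one of smaller order.
\end{theorem}

The constants depend on the target and on the scans. Theorem \ref{thm:main} is therefore compatible with the large differences in mixing times found by \citet{he}, and it makes no claim about uniform ergodicity.

Like \citet{clm}, we work with almost every starting point, whereas \citet{jb} impose regularity conditions and work with every starting point. In our generality a null set must be excluded. Indeed, alter a correlated bivariate Normal density on the line $x_1=0$. The CGS that updates $x_1$ first is unaffected, while the other CGS, started on that line, draws its first $x_2$ from a density with tails as heavy as we please. On a countable space, our conclusions hold from every state in the support.

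\subsection{A Necessary and Sufficient Condition}\label{sec:cond}

Let $X\sim\pi$, let $X^{[i]}$ be obtained by updating component $i$ of $X$, and define
\begin{equation}\label{eq:energy}
\En(f)=\sum_{i=1}^d\|f-P_if\|_2^2=\frac12\sum_{i=1}^dE\big[f(X)-f(X^{[i]})\big]^2 .
\end{equation}
We say {\it Condition $\W(r)$} holds if there is a constant $C$ such that
\begin{equation}\label{eq:W}
\Var(f)\le C\,\frac tk\,\En(f)+C\,\frac{e^k}{r(t)}\qquad\text{for all } f\in\F,\ t\ge1,\ 1\le k\le\phi(t).
\end{equation}
Here $t$ and $k$ are real. This is a weak Poincar\'e inequality, and it involves only the full conditionals.

\begin{theorem}\label{thm:W}
Let $r$ be a rate function.
\begin{enumerate}
\item[(a)] If some schedule attains $r$, then $\W(r)$ holds.
\item[(b)] If $\W(r)$ holds, then every GS is $r^\flat$-ergodic, and every GS is $r$-ergodic if $r$ is regular.
\end{enumerate}
In particular, for regular $r$, any given GS is $r$-ergodic if and only if $\W(r)$ holds.
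\end{theorem}

Theorem \ref{thm:d} is immediate from Theorem \ref{thm:W}. For $r(t)=e^t$, taking $k=t/2$ and letting $t\to\infty$ turns \eqref{eq:W} into the ordinary Poincar\'e inequality.

Part (b) adapts the variance decay argument of \citet{rw} and \citet{alpw}. The main work is in part (a), which rests on the next lemma. It says that a function of small energy yields a starting distribution that {\it no} sequence of updates can move quickly out of the function's support.

\begin{lemma}\label{lem:persist}
Let $g\in\F$, $S=\{g>0\}$, and $\Delta=(2d+4)\En(g)$, and suppose $\Delta<\pi(g^2)$. There is a function $u$ with $0\le u\le g^2$ and $\pi(u)\ge\pi(g^2)-\Delta$ such that, for every word $w$,
\[
\frac{\pi(u\,P_w1_S)}{\pi(u)}\ge\exp\left(-\frac{|w|\,\Delta}{\pi(u)}\right).
\]
\end{lemma}

\section{Examples}\label{sec:ex}

From now on, $C$ and $c$ denote positive constants that may change from line to line. They may depend on the target, the scans, and the rate.

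\subsection{A Cauchy-Normal Model}

Suppose $y_1,\ldots,y_m$ are Cauchy observations with unit scale and locations $x_1,\ldots,x_m$. The $x_i$ are independent $N(\theta,1)$ given $\theta$, and $\theta$ has a flat prior. The posterior has the $d=m+1$ components $x_1,\ldots,x_m,\theta$ and density
\[
\pi(x,\theta)\propto\prod_{i=1}^m\frac{e^{-(x_i-\theta)^2/2}}{1+(y_i-x_i)^2}.
\]
\citet{pr} showed that this combination of Cauchy and Normal errors destroys geometric ergodicity. We show that {\it every GS for this posterior is polynomially ergodic of order $m-1/2$, and every rate attained by any schedule is $O(t^{m-1/2})$.}

Write $x_i=\theta+e_i$. By the inequality $1+(a+b)^2\le2(1+a^2)(1+b^2)$, the ratio $\{1+(y_i-x_i)^2\}/(1+\theta^2)$ lies between $c/(1+e_i^2)$ and $C(1+e_i^2)$. Hence $\theta$ has marginal density of order $(1+|\theta|)^{-2m}$. Also, the density of $(e_i)$ given $\theta$ lies between constant multiples of $\prod_i e^{-e_i^2/2}(1+e_i^2)^{\mp1}$. An update of $\theta$ draws $\theta'\sim N(\bar x,1/m)$. Consequently, given $\theta$, the increment $\theta'-\theta$ has density at least $c$ on $[-2,2]$ and second moment at most $C$.

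Let $f\in\F$ and $F(\theta)=E[f\mid\theta]$. The $x_i$ are conditionally independent given $\theta$, so the Efron--Stein inequality gives $\|f-F\|_2^2\le\sum_{i\le m}\|f-P_if\|_2^2$. Therefore
\[
\tfrac12E[F(\theta)-F(\theta')]^2=\|F-P_dF\|_2^2\le2\|f-P_df\|_2^2+2\|f-F\|_2^2\le2\En(f).
\]
For $z\in\mathbb Z$, put $F_z=\int_z^{z+1}F(\theta)\,d\theta$ and $p_z=(1+|z|)^{-2m}$. The lower bound on the increment density and Jensen's inequality give
\[
\sum_zp_z\left[\int_z^{z+1}(F(\theta)-F_z)^2d\theta+(F_{z+1}-F_z)^2\right]\le C\En(f).
\]
Let $R\ge1$. Since $p_z$ decreases in $|z|$, telescoping and Cauchy--Schwarz give $\sum_{|z|\le R}p_z(F_z-F_0)^2\le CR^2\En(f)$. The remaining intervals have total mass at most $CR^{1-2m}$, so
\[
\Var(f)\le\|f-F\|_2^2+\|F-F_0\|_2^2\le CR^2\En(f)+CR^{1-2m}.
\]
Taking $R^2=\max(1,t/k)$ verifies $\W(r)$ for $r(t)\asymp t^{m-1/2}$, and Theorem \ref{thm:W}(b) applies.

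Conversely, $f=\min\{1,(\theta/R-1)_+\}$ has $\Var(f)\ge cR^{1-2m}$. By exchangeability of $\theta$ and $\theta'$,
\[
\En(f)\le R^{-2}E[(\theta'-\theta)^2;\theta>R]\le CR^{-1-2m}.
\]
If a schedule attains $r$, use \eqref{eq:W} with $k=1$ and $t=\delta R^2$ for a small fixed $\delta>0$. This gives $r(t)=O(t^{m-1/2})$.

\subsection{A Staircase With Holes}\label{sec:stair}

We now construct the target for Theorem \ref{thm:sharp}, with $d=3$. It consists of pieces of a staircase, traversed by updates 1 and 2, suspended above a floor on which mixing is immediate. Update 3 lets the chain fall through occasional holes. The CGS almost never gets past a hole, whereas the RSGS does so with probability bounded away from zero. Our use of many scales, each costing the same amount of time, is modeled on the constructions of \citet{kozma} and \citet{hermon}, who found $\log\log$ effects for uniform mixing times on graphs.

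Take a rapidly increasing sequence of integers $J$, the first of which is large. To each $J$ we attach a {\it block}. Put $L=16^J$ and $N=L^8$ and, for $0\le i<J$,
\[
\ell_i=4^{-i}L,\qquad\theta_i=\sqrt{\ell_i/N},\qquad m_i=\sqrt{\ell_iN}.
\]
Then $4\sqrt L\le\ell_i\le L$, $\theta_im_i=\ell_i$, and $m_i=\theta_iN\le N$ is an even integer. Choose even integers $z_0<\cdots<z_J$ with $z_{i+1}-z_i=m_i$. The block is $\{z_0,\ldots,z_J+1\}$, with weights
\[
\omega(z_J)=\omega(z_J+1)=e^{-10L},\qquad\omega(z)=e^{\theta_i}\omega(z+1)\quad(z_i\le z<z_{i+1}).
\]
It follows that
\begin{equation}\label{eq:weights}
e^{-10L}\le\omega(z)\le e^{-10L+2\ell_i}\le e^{-8L}\qquad(z_i\le z<z_{i+1}).
\end{equation}
Place the blocks in $\{4,5,\ldots\}$ at distance at least 4 from one another, and set $\omega=0$ elsewhere. Let $U(0)=V(0)=1$. For each block and $0\le i\le J$, let
\[
U(z_i/2)=U(z_i/2+1)=V(z_i/2)=e^{-L}.
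\]
All other values of $U$ and $V$ are zero. The target gives weight $\omega(z)$ to the point $(\lceil z/2\rceil,\lfloor z/2\rfloor,1)$, which we simply call $z$. It gives weight $U(a)V(b)$ to the point $(a,b,0)$, and the points of this form with positive weight make up the floor $\mathsf F$. Since the first $J$ is large, the total weight lies in $[1,9/8]$, and $\pi(\mathsf F)\ge8/9$.

On the staircase, update 1 resamples $z$ within its pair $\{2a,2a+1\}$, and update 2 resamples it within its pair $\{2a-1,2a\}$. Update 3 does nothing except at the {\it holes} $z_i$ and $z_i+1$, each of which lies above a floor point of weight $e^{-2L}$. We call $I_i=\{z_i+2,\ldots,z_{i+1}-1\}$ the $i$th {\it flight}. Descending one flight takes time of order $N$. We show in the appendix that the CGS needs to descend only one flight, while the RSGS descends all $J$ with non-negligible probability.

\section{Appendix}

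\subsection{Preliminaries}

Given a GS, choose for each index a word of positive probability that contains it, and let $w$ be the concatenation of these $d$ words. Then, for some $\epsilon>0$,
\begin{equation}\label{eq:G}
G:=P^d=\epsilon P_w+(1-\epsilon)P',
\end{equation}
where $w$ contains every index and $P'$ is a mixture of word kernels. The adjoint $G^*$ has the same form with all words reversed. The first lemma is a standard estimate for products of projections \citep{bgm,clm}.

\begin{lemma}\label{lem:energy}
Let $\gamma=\epsilon/(d|w|)$. For $f\in L^2(\pi)$, $\Var(Gf)\le\Var(f)-\gamma\En(f)$. The same holds for $G^*$.
\end{lemma}
\begin{proof}
Let $f_0=f,f_1,\ldots,f_{|w|}=P_wf$ arise by applying the projections one at a time. By Pythagoras, $\sum_j\|f_j-f_{j-1}\|_2^2=\Var(f)-\Var(P_wf)$. For each $i$, some $f_j$ lies in the range of $P_i$, whence
\[
\|f-P_if\|_2^2\le\|f-f_j\|_2^2\le|w|\{\Var(f)-\Var(P_wf)\}.
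\]
Sum over $i$ and use $\Var(Gf)\le\epsilon\Var(P_wf)+(1-\epsilon)\Var(f)$.
\end{proof}

The second lemma passes from a rate that holds after a regeneration to a rate for the whole chain.

\begin{lemma}\label{lem:renew}
Let $G$ be any $\pi$-invariant Markov kernel and $r$ a rate function. Let $K$ be a kernel with $0\le K\le G$, and suppose $\kappa=K1$ has $p=\pi(\kappa)>0$. Suppose that, for some $B\ge1$,
\[
|KG^nf(x)-\kappa(x)\pi(f)|\le B\kappa(x)/r(n)\qquad\text{for all }x,\ n\ge0,\ f\in\F .
\]
Then $G$ is $r$-ergodic, and $\int\|G^n(x,\cdot)-\pi\|\,\pi(dx)\le C/r(cn)$.
\end{lemma}
\begin{proof}
Put $R=G-K$, $H(n)=\pi R^n1$, and $a_n=\pi R^n\kappa=H(n)-H(n+1)$. Set $H(n)=1$ for $n<0$. We use the identity
\begin{equation}\label{eq:first}
G^n=R^n+\sum_{k=0}^{n-1}R^kKG^{n-1-k}.
\end{equation}
Let $\sigma$ be a positive integer random variable with $\Pr(\sigma\ge j)=\min\{1,B'/r(j)\}$, where $B'=Br(2)$. By \eqref{eq:rate}, $\min\{1,B/r(j)\}\le\Pr(\sigma\ge j+2)$. Applying \eqref{eq:first} to $\kappa$ and integrating against $\pi$ gives
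\[
p\le a_n+\sum_{k<n}a_k\{p+\Pr(\sigma\ge n+1-k)\}.
\]
Since $\sum_{k<n}a_k=1-H(n)$, this reads
\[
pH(n)\le\sum_{k\le n}a_k\Pr(\sigma\ge n+1-k)=E\,H(n+1-\sigma)-H(n+1).
\]
As $H$ is nonincreasing, $(1+p)H(n)\le E\,H(n-\sigma)$ for all $n\ge1$.

We have $\Pr(r(\sigma)>y)\le B'/y$, so $E\,r(\sigma)^{1/2}<\infty$. By dominated convergence there is $\eta>0$ with $E\,r(\sigma)^\eta\le1+p$. Fix $t>0$ and put $\lambda=\eta\phi(t)/t$. By \eqref{eq:rate}, $e^{\lambda\sigma}\le r(\sigma)^\eta$ when $\sigma\le t$. We claim that
\[
H(n)\le e^{-\lambda n}+\Pr(\sigma>t)/p\qquad\text{for all integers }n.
\]
This is clear for $n\le0$. For $n\ge1$, induction gives
\[
(1+p)H(n)\le e^{-\lambda n}E[e^{\lambda\sigma};\sigma\le t]+\Pr(\sigma>t)/p+\Pr(\sigma>t),
\]
which proves the claim. Taking $t=\eta n$ yields $H(n)\le(1+B'/p)/r(\eta n)$.

Multiplying \eqref{eq:first} on the right by $G^n$ shows that
\begin{equation}\label{eq:tv}
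\|G^{2n}(x,\cdot)-\pi\|\le R^n1(x)+B/r(n).
\end{equation}
Since total variation distance to $\pi$ is nonincreasing in time, the integrated bound follows.

For the pointwise bound, consider the measures $\pi_j=\pi KR^j=\pi R^j-\pi R^{j+1}$. They sum to $\pi$ because $H(n)\to0$. Also $\pi_j(R^n1)=a_{j+n}$, so $(a_n)$ is nonincreasing and $a_{2n}\le H(n)/n$. Thus
\[
M=\sum_{i\ge0}r(\eta2^i)\,R^{2^{i+1}}1
\]
satisfies $\pi_j(M)\le C\sum_i2^{-i}$ for every $j$, and so is finite $\pi$-almost everywhere. For $n\ge2$ we have $R^n1\le M/r(\eta n/4)$. Now apply \eqref{eq:tv}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:equiv}}

Clearly (a) implies (b) and (c) implies (d). Under (b), there is a set $S$ of positive measure on which \eqref{eq:rerg} holds with bounded $M$. Lemma \ref{lem:renew}, with $G=P$, $K(x,\cdot)=1_S(x)P(x,\cdot)$, and the rate $r(c\,\cdot)$, gives (c).

Assume (d) and take $G$ from \eqref{eq:G}. By induction along $w$, the components updated so far have a joint density with respect to the corresponding product of the $\mu_i$. Hence $P_w(x,\cdot)\ll\mu$. The measure $\pi(dx)P_w(x,dy)$ has second marginal $\pi$, so it has a density $k(x,y)$ with respect to $\pi\times\pi$. For large $B$, there is a set $S$ of positive measure on which $P_w(x,dy)=k(x,y)\pi(dy)$ and $\int\min\{k(x,y),B\}\pi(dy)\ge1/2$. Put
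\[
K(x,dy)=\epsilon1_S(x)\min\{k(x,y),B\}\,\pi(dy).
\]
Then $K\le G$ and, for $f\in\F$,
\[
|KG^nf(x)-\kappa(x)\pi(f)|\le\epsilon1_S(x)B\alpha(dn)\le2B\kappa(x)\alpha(dn).
\]
By Lemma \ref{lem:renew}, $G$ is $r$-ergodic, and hence so is $P$.

\subsection{Proof of Lemma \ref{lem:persist}}

We first prove an integral inequality and then dualize it. The inequality plays the role of the Lyapunov function estimate that \citet{bbcg} use in the reversible case. Its dual controls the functional of \citet{dv} for all $d$ updates at once.

Let $\Xi$ be the convex set of $d$-tuples $\xi=(\xi_1,\ldots,\xi_d)$ of bounded measurable functions with $P_ie^{\xi_i}\le1$ almost everywhere. We claim that
\begin{equation}\label{eq:hardy}
\pi\Big(g^2\min\Big\{1,\sum_i\xi_i\Big\}\Big)\le\Delta\qquad\text{for all }\xi\in\Xi .
\end{equation}
Put $\psi_i=\max\{-2,\min(\xi_i,2d)\}$. If every $\xi_i\le2d$, then $\sum\psi_i\ge\sum\xi_i$. Otherwise $\sum\psi_i\ge2d-2(d-1)=2$. In either case, $\min\{1,\sum\xi_i\}\le\sum\psi_i$. Also $0\le1+\psi_i/2\le e^{\xi_i/2}$, so $\psi_i+\psi_i^2/4\le e^{\xi_i}-1$. Writing $m=P_ig$ and $\delta=g-m$, we obtain
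\[
g^2\psi_i=m^2\psi_i+2m\delta\psi_i+\delta^2\psi_i\le m^2(\psi_i+\psi_i^2/4)+(4+2d)\delta^2\le m^2(e^{\xi_i}-1)+(2d+4)\delta^2 .
\]
Because $m$ does not depend on $x_i$, $\pi(m^2(e^{\xi_i}-1))=\pi(m^2(P_ie^{\xi_i}-1))\le0$. Integrating and summing over $i$ proves \eqref{eq:hardy}.

The set $\mathcal U=\{u:0\le u\le g^2\}$ is convex and weakly compact in $L^2(\pi)$. Define
\[
\Psi(u,\xi)=\pi(g^2-u)+\pi\Big(u\sum_i\xi_i\Big).
\]
Its minimum over $\mathcal U$ is the left side of \eqref{eq:hardy}. By the minimax theorem \citep{sion}, if a function on a product of two convex sets, the first compact, is affine and continuous in each variable, then the minimum over the first set and the supremum over the second may be interchanged. Here $\Xi$ carries the supremum norm. So there is a single $u\in\mathcal U$ with $\Psi(u,\xi)\le\Delta$ for all $\xi\in\Xi$.

Taking $\xi=0$ gives $\pi(u)\ge\pi(g^2)-\Delta$. Next, let $V$ be bounded above and away from zero. Taking $\xi_i=\log(V/P_iV)$ for one $i$, and the other coordinates zero, gives
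\[
\pi(u\log P_iV)\ge\pi(u\log V)-\Delta .
\]
Apply this $|w|$ times, starting from $V=\eta+1_S$ with $\eta>0$. Since $u$ vanishes off $S$,
\[
\pi\big(u\log(\eta+P_w1_S)\big)\ge-|w|\Delta .
\]
Apply Jensen's inequality under the probability measure $u\,d\pi/\pi(u)$ and let $\eta\to0$.

\subsection{Proof of Theorem \ref{thm:W}}

{\it Part (a).} Replacing $W_n$ by $W_{\lceil n/c\rceil}$ and changing $b$, we may assume $\beta(n)\le B/r(n)$ for all $n\ge1$, with $B\ge1$. Fix $t\ge1$ and $1\le k\le\phi(t)$, and note that $t/k\ge1/\phi(1)$. Constants below do not depend on $t$ or $k$.

First consider $g\in\F$ such that $v=\pi(g>0)\le1/2$ and $\pi(g=1)\ge v/8$. We claim that
\begin{equation}\label{eq:plateau}
v\le C\,\frac tk\,\En(g)+128B\,\frac{e^k}{r(t)} .
\end{equation}
We may assume that $v>128Be^k/r(t)$ and $\Delta=(2d+4)\En(g)<v/16$, since otherwise the claim is immediate. Lemma \ref{lem:persist} then supplies $u$ with $\pi(u)\ge v/16$. Average its conclusion over $W_n$ by Jensen's inequality. Since $0\le u\le1$, we get for all $n\ge1$
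\begin{equation}\label{eq:squeeze}
\exp\left(-\frac{16bn\Delta}{v}\right)\le\frac{\pi(u\,Q_n1_S)}{\pi(u)}\le v+\frac{16B}{v\,r(n)} .
\end{equation}
Put $\Lambda=\log(64B/v^2)$. There are two cases.

If $\Lambda\ge\phi(t)$, then $v\le64B/(v\,r(t))\le e^{-k}/2$. For $n=\lceil t\rceil\le2t$, the right side of \eqref{eq:squeeze} is therefore at most $e^{-k}$. This gives $v\le32b(t/k)\Delta$.

If $\Lambda<\phi(t)$, take $n=\lceil t\Lambda/\phi(t)\rceil$. By \eqref{eq:rate}, $\phi(n)\ge\Lambda$, so the right side of \eqref{eq:squeeze} is at most $5v/4\le\sqrt v$. This gives $v\le32bn\Delta/\log(1/v)$. Since $v\le1/2$, we have $n\le1+(t/k)\Lambda\le C(t/k)\log(1/v)$. Thus \eqref{eq:plateau} holds in both cases.

We pass to general functions by Maz'ya's truncation method, as used for weak Poincar\'e inequalities by \citet{bcr}. Let $f\in\F$ with $\pi(f>0)\le1/2$. Put $v_j=\pi(f>2^{-j})$, so that $v_0=0$, and for $j\ge1$ put $g_j=\min\{1,(2^jf-1)_+\}$. The functions $2^{-j}g_j$ are nondecreasing functions of $f$ and sum to $f$. Hence \eqref{eq:energy} gives $\sum_j4^{-j}\En(g_j)\le\En(f)$. Also $\pi(g_j>0)=v_j$ and $\pi(g_j=1)\ge v_{j-1}$. So either $v_{j-1}<v_j/8$ or \eqref{eq:plateau} applies to $g_j$. In both cases
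\[
v_{j-1}\le\frac{v_j}8+C\,\frac tk\,\En(g_j)+C\,\frac{e^k}{r(t)} .
\]
Multiply by $4^{1-j}$ and sum over $j\ge1$. With $\Sigma=\sum_j4^{-j}v_j$, the result is
\[
\Sigma\le\frac\Sigma2+C\,\frac tk\,\En(f)+C\,\frac{e^k}{r(t)} .
\]
Since $\pi(f^2)\le4\Sigma$, this bounds $\pi(f^2)$ by the right side of \eqref{eq:W}. For arbitrary $f\in\F$ with median $m$, apply the bound to $(f-m)_+$ and $(f-m)_-$. Their second moments sum to at least $\Var(f)$, and their energies sum to at most $\En(f)$. This proves $\W(r)$.

\medskip
\noindent{\it Part (b).} Let $C_0\ge1$ be the constant in \eqref{eq:W} and take $G$ from \eqref{eq:G}. For $f\in\F$, the sequence $v_n=\Var(G^nf)$ is nonincreasing. Put $y(t,k)=2C_0e^k/r(t)$ and $C_1=2C_0/\gamma$. If $v_n\ge y(t,k)$, then \eqref{eq:W} and Lemma \ref{lem:energy} give $v_{n+1}\le v_n\exp\{-k/(C_1t)\}$. Hence, for $s\ge0$,
\begin{equation}\label{eq:descent}
v_n\le e^sy(t,k)\quad\Longrightarrow\quad v_{n+\lceil C_1st/k\rceil}\le y(t,k).
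\end{equation}
Fix $t\ge1$. We have $v_0\le1/4\le y(t,\lfloor\phi(t)\rfloor)$. Use \eqref{eq:descent} with $s=1$ for $k=\lfloor\phi(t)\rfloor-1,\ldots,1$ in turn. The number of steps needed to reach $y(t,1)=2eC_0/r(t)$ is at most
\[
\sum_{1\le k\le\phi(t)}\left(1+\frac{C_1t}k\right)\le C_2\,t\,\{1+\log\phi(t)\},\qquad C_2=\phi(1)+C_1 .
\]
For large $n$, choose $t=(n/C_2)/\{1+\log\phi(n/C_2)\}$. This gives $v_n\le C/r^\flat(n/C_2)$.

Now let $r$ be regular. Use \eqref{eq:descent} with $4t$ in place of $t$, with $k=1+\phi(4t)-\phi(2t)\le\phi(4t)$, and with $s=\phi(2t)-\phi(t)$. Here $y(4t,k)=y(2t,1)$, and $s\le Ak$ by \eqref{eq:reg}. So the sequence passes from $y(t,1)$ to $y(2t,1)$ in at most $1+4AC_1t$ steps. It reaches $y(1,1)$ in a bounded number of steps by the previous paragraph. Summing over $t=1,2,4,\ldots$ shows that it reaches $y(2^j,1)$ within $C2^j$ steps. Thus $v_n\le C/r(cn)$.

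These bounds are uniform over $\F$ and also hold for $G^*$. Since
\[
|\Cov(g,G^{2n}f)|^2\le\Var\big((G^*)^ng\big)\Var(G^nf)
\]
and $\alpha$ is nonincreasing, Proposition \ref{prop:equiv}(d) holds with rate $r^\flat$, and with rate $r$ in the regular case.

\subsection{Proof of Theorem \ref{thm:two}}

The operator $T=P_1P_2P_1$ is self-adjoint with spectrum in $[0,1]$. By the spectral theorem, $j\mapsto\Cov(P_1f,T^jP_1f)$ is a nonnegative, nonincreasing, convex sequence. Let $a(j)$ be its supremum over $f\in\F$.

For any word $w'$, we have $P_1P_{w'}P_1=T^jP_1$ for some $j\le|w'|$. For the given schedule, Jensen's inequality therefore yields
\[
\beta(n)\ge\Cov(P_1f,Q_nP_1f)\ge\Cov(P_1f,T^{\lceil bn\rceil}P_1f).
\]
Hence $a(j)\le C/r(cj)$.

Now take any GS, with $G$ as in \eqref{eq:G}. The kernel $G^n$ is an average over concatenations of $n$ independent words, each equal to $w$ with probability at least $\epsilon$. By Hoeffding's inequality, at least $\epsilon n/2$ of them equal $w$, except with probability at most $e^{-\epsilon^2n/2}$. Each copy of $w$ contains a change of index. After deleting immediate repetitions, the concatenation is then an alternating word of length at least $\epsilon n/2$. Its kernel is $P_{w'}T^jP_1P_{w''}$, where $j\ge\epsilon n/4-2$ and $w',w''$ are possibly empty words. For $f,g\in\F$, the Cauchy--Schwarz inequality for the positive operator $T^j$ gives
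\[
|\Cov(g,P_{w'}T^jP_1P_{w''}f)|=|\Cov(P_1P_{w'}^*g,\,T^jP_1P_{w''}f)|\le a(j).
\]
So this GS has $\alpha(2n)\le C/r(cn)+e^{-\epsilon^2n/2}$. By \eqref{eq:rate}, the second term can be absorbed into the first after changing the constants. Apply Proposition \ref{prop:equiv}.

\subsection{Proof of Theorem \ref{thm:sharp}}

Use the target of Section \ref{sec:stair}. If $d>3$, append $d-3$ independent fair coins. The CGS refreshes these exactly in each sweep, and they only add idle steps to the RSGS, so we follow the first three components. Fix a block, with parameters $J,L,N$. All estimates use that $J$ is large.

\medskip
\noindent{\it Step 1: the CGS reaches the floor quickly.}
Let $X^{(0)},X^{(1)},\ldots$ be the stationary CGS with update order $1,2,3$, and put
\[
h(t)=\Pr\big(X^{(0)},\ldots,X^{(t-1)}\notin\mathsf F\big).
\]
On this event the chain remains in one block. By \eqref{eq:weights}, our block has mass at most $e^{-7L}$. Likewise, all later blocks together have mass at most $e^{-20L}$. The earlier blocks contain finitely many states, and the floor is accessible from each, with transition probabilities that do not depend on $J$. If the sequence of $J$'s grows fast enough, they contribute at most $e^{-20L}$ to $h(t)$ for $t\ge L^2$.

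Consider the contribution of our block at $t=72N$. In a given sweep, the probability that the chain is at one of its holes both before and after update 3 is at most
\[
2(J+1)(e^{-8L})^2/e^{-2L}=2(J+1)e^{-14L}.
\]
Suppose this never happens and the chain stays in the block. Then none of $X^{(1)},\ldots,X^{(t-1)}$ is a hole. A sweep changes $z$ by at most 2, so it cannot jump over two adjacent holes. Hence these states all lie in a single flight $I_i$.

As long as sweeps start in $I_i$, each of updates 1 and 2 selects the smaller member of its pair with probability $1/(1+e^{-\theta_i})$, whatever the past. The midpoints of the successive pairs thus follow a random walk with steps $\pm1$ and mean step $-\tanh(\theta_i/2)\le-\theta_i/3$. Remaining in $I_i$ forces the displacement over the first $t$ steps of this walk to be at least $-m_i$, while its mean is at most $-24m_i$. By Hoeffding's inequality, this has conditional probability at most $\exp\{-(23m_i)^2/(144N)\}\le e^{-3\ell_i}$. Since $\pi(I_i)\le Ne^{-10L+2\ell_i}$ and $\ell_i\ge4\sqrt L$, our block contributes at most
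\[
144N(J+1)e^{-14L}+JNe^{-10L-4\sqrt L}
\]
to $h(72N)$. Altogether,
\begin{equation}\label{eq:h}
h(L^2)\le2e^{-7L}\qquad\text{and}\qquad h(72N)\le e^{-10L-3\sqrt L}.
\end{equation}

\medskip
\noindent{\it Step 2: a rate for the CGS.}
The floor carries a product measure, so $P_{CGS}(x,\cdot)$ is the same for all $x\in\mathsf F$. Two independent stationary copies can therefore be coupled as soon as both are in $\mathsf F$. If this has not occurred before time $n$, one of them has spent at least $n/2$ steps off $\mathsf F$. Thus
\[
\beta_{CGS}(n)\le2\Pr(D_0+\cdots+D_n\ge n/2),
\]
where $D_0$ counts the steps off $\mathsf F$ before the first visit, and $D_1,D_2,\ldots$ count those between consecutive visits. The $D_i$ are independent, and $\Pr(D_i\ge t)\le h(t)/\pi(\mathsf F)\le2h(t)$. By Kac's formula, $ED_i=1/\pi(\mathsf F)-1\le1/8$ for $i\ge1$.

Let $n\ge L^6$ be a multiple of 4. Since $L^2\le n/16$, Hoeffding's inequality gives
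\[
\Pr\Big(\sum_{i=0}^n\min(D_i,L^2)\ge n/4\Big)\le e^{-n/(128L^4)}\le e^{-L^2/128}.
\]
Off this event, a total of $n/2$ requires some $D_i$ to exceed $L^2$. More precisely, either two of them exceed $L^2$ or one is at least $n/4$. With $q=2(n+1)h(L^2)$, we obtain
\[
\beta_{CGS}(n)\le2e^{-L^2/128}+2\min\{q,\ q^2+2(n+1)h(n/4)\}.
\]
By \eqref{eq:h},
\begin{equation}\label{eq:twotimes}
\beta_{CGS}(L^6)\le e^{-6L}\qquad\text{and}\qquad\beta_{CGS}(288N)\le e^{-10L-\sqrt L}.
\end{equation}
Define
\[
\phi_J(t)=(10L+\sqrt L)\min\Big\{1,\frac t{576N}\Big\},\qquad\phi=\max\Big\{1,\sup_J\phi_J\Big\},\qquad r=e^\phi .
\]
Each $\phi_J$ is nondecreasing, $\phi_J(t)/t$ is nonincreasing, and $\phi_J(t)\le t$. As $\phi$ is unbounded, $r$ is a rate function.

We claim that $\beta_{CGS}(n)\le e^{1-\phi_J(n)}$ for all $n$ and $J$. For $n<L^6$ this holds because $\phi_J(n)\le1$. For $L^6\le n<288N$ we have $\phi_J(n)\le6L$, and the first bound in \eqref{eq:twotimes} applies because $\beta_{CGS}$ is nonincreasing. For larger $n$ the second bound applies. Hence $\beta_{CGS}(n)\le e/r(n)$, and the CGS is $r$-ergodic by Proposition \ref{prop:equiv}.

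\medskip
\noindent{\it Step 3: a lower bound for the RSGS.}
Within $I_i$, the RSGS is a random walk with steps in $\{-1,0,1\}$ and mean step $-\tanh(\theta_i/2)/d\in[-\theta_i/6,0]$. Start it at $z_{i+1}-1$. By optional stopping, it reaches $z_i+1$ before $z_{i+1}$ with probability at least $1/(m_i-1)\ge1/N$. To do so within $N$ steps, it must fall at least $m_i-2-m_i/6\ge m_i/2$ below its mean. By the maximal form of Hoeffding's inequality, this has probability at most $e^{-\ell_i/8}\le1/(2N)$. Thus, with probability at least $1/(2N)$, the walk descends the flight and takes more than $N$ steps to do so.

For $i\ge1$, two further downward moves carry the chain from $z_i+1$ past the holes to $z_i-1$, the starting point for the next flight. Each move has probability at least $1/(2d)$. By the strong Markov property, the RSGS started at $z_J-1$ is still in the block at time $JN$ with probability at least $(8d^2N)^{-J}$. The starting state has mass at least $\frac89e^{-10L}$ and the block has mass at most $e^{-7L}$. Therefore
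\begin{equation}\label{eq:lower}
\beta_{RSGS}(JN)\ge\tfrac89e^{-10L}\big\{(8d^2N)^{-J}-e^{-7L}\big\}\ge e^{-10L-CJ^2},
\end{equation}
with $C$ independent of $J$.

Suppose the RSGS were $\rho$-ergodic, with $\rho$ as in the theorem. Proposition \ref{prop:equiv} would give $\beta_{RSGS}(JN)\le C/\rho(cJN)$. Since $\log(cJN)=O(J)$, we have $\lambda(cJN)=o(J)$. So, for large $J$,
\[
\rho(cJN)\ge r(576N)\ge e^{10L+4^J}.
\]
This contradicts \eqref{eq:lower} as $J\to\infty$, and the proof is complete.

\end{document}
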